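# Logistic Bandits with $\tilde O(\sqrt{KsT})$ Regret when Only the Optimal Arms Are Low-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed logistic bandits whose optimal arms lie in or near an unknown subspace of dimension $s$, while the other arms and the parameter range over $\mathbb R^d$. Known data-dependent regret bounds scale with the log-determinant of the features that the algorithm plays. This quantity can be of order $d$ even when $s=0$, and we show that SupSplitLog (Bae and Lee, 2026) can then suffer $\Omega(\sqrt{dT})$ regret.

We prove that, given an upper bound $s\ge1$ on this dimension, $\tilde O(\sqrt{KsT})$ regret is attainable. The bound involves neither $d$ nor the curvature constant $\kappa$, and it allows adaptive contexts. More generally, the regret against any sequence of arms is controlled by the log-determinant of that sequence alone. This first algorithm is inefficient. For oblivious contexts we give a polynomial-time algorithm, SupThinLog, whose two variants have regret $\tilde O(\kappa s\sqrt{KT})$ and $\tilde O(\sqrt{\kappa KsT}+\kappa^2d^2\sqrt s)$.

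Finally, we show that the rate $\sqrt{KsT}$ is optimal when $d\ge Ks$. Under adaptive contexts, we also determine the price of not knowing $s$, up to logarithmic factors.

## 1 Introduction

In a logistic bandit, an agent repeatedly chooses one of $K$ feature vectors in $\mathbb R^d$ and observes a binary reward. Bae and Lee (2026) obtained $\tilde O(\sqrt{dT})$ regret for this problem without context diversity. One of their aims was to benefit from low-dimensional structure, and their refined bound replaces $d$ by a log-determinant. In their theorem, this log-determinant is formed from the *played* arms. In their experiments, it is formed from all *offered* arms.

We ask whether it can be formed from the *optimal* arms. Unlike the played arms, these are a property of the instance. They can also be much less varied than the offered arms, as in a large catalogue where the items worth recommending are of a few kinds. The difficulty is that the agent does not know which kinds these are. Ruling out a bad direction seems to require exploring it, and there may be $d$ bad directions.

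We show that the bad directions cost only a factor $\sqrt K$, however many there are. Let $s$ bound the dimension of the span of the optimal arms. Our results are the following.

- **A bound in terms of the comparator only.** We bound the regret against every sequence of arms by the log-determinant of that sequence (Theorem 6). This gives $\tilde O(\sqrt{KsT})$ regret, which improves on $\sqrt{dT}$ whenever $Ks\ll d$.
- **A polynomial-time algorithm.** SupThinLog ignores most uncertain arms and reweights its samples through two convex programs (Theorem 8). One variant has no dependence on $d$. The other has a leading term that is optimal in $K$, $s$ and $T$.
- **Matching lower bounds.** Regret $\Omega(\sqrt{\min\{Ks,d\}T})$ is unavoidable (Theorem 16). Under adaptive contexts, guaranteeing regret $R$ when $s=0$ forces regret $\tilde\Omega(KsT/R)$ in dimension $s$ (Theorem 17). Our first algorithm attains this trade-off.

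**Table 1.** Comparison with earlier bounds, with the norm bound $B$ held constant. Our algorithms take $s$ as an input, and $s$ may be replaced by a bound on the log-determinant of the optimal arms.

| Algorithm | Contexts | Regret $\tilde O(\cdot)$ | Polynomial time |
|---|---|---|---|
| SquareCB (Foster and Rakhlin, 2020) | adaptive | $\sqrt{KdT}$ | given an oracle |
| Repair-IX (Jin, 2026), linear rewards, $K\le d$ | adaptive | $K^{1/4}\sqrt{dT}$ | no |
| SupSplitLog (Bae and Lee, 2026) | oblivious | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ | yes |
| DictExp4 (this paper) | adaptive | $\sqrt{KsT}$ | no |
| SupThinLog, thinned pilot (this paper) | oblivious | $\kappa s\sqrt{KT}$ | yes |
| SupThinLog, full pilot (this paper) | oblivious | $\sqrt{\kappa KsT}+\kappa^2d^2\sqrt s$ | yes |

## 2 Related Work

The level-wise buckets of Auer (2002) give $\tilde O(\sqrt{dT})$ regret for linear bandits (Chu et al., 2011). Li et al. (2017) and Jun et al. (2021) extended them to logistic bandits under context diversity. Bae and Lee (2026) removed that assumption with a pilot estimator and a one-step correction. The data-dependent bounds of Abbasi-Yadkori et al. (2011), Valko et al. (2013) and Bae and Lee (2026) all count played features.

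Other work uses different structure. Lale et al. (2019) assume that all arms are near a subspace, and Foster et al. (2019) assume that the parameter lies in a small nested model. Hao et al. (2022) use sparse optimal actions together with a sparse parameter. Hao et al. (2020) obtain small gap-dependent regret when the optimal arms span all of $\mathbb R^d$, which is the opposite of our regime. Guarantees that involve only the comparator's features are familiar from offline pessimism (Jin et al., 2021), where the data are given. We know of no earlier online bound of the kind proved here.

Several of our ingredients have precedents.

- Experts indexed by the times at which they are corrected go back to Ben-David et al. (2009). The closest use is by Jin (2026), who runs EXP4-IX (Neu, 2015) over repair sequences. His experts are optimistic, and their uncertainty is charged to the played arms. Ours are pessimistic, which charges it to the comparator.
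- Our dictionary lemma is related to volume sampling (Deshpande et al., 2006) and online row sampling (Cohen et al., 2016).
- Exploring with probability inversely proportional to a gap is due to Abe and Long (1999). Rare exploration also underlies apple tasting (Helmbold et al., 2000).
- Choosing a linear estimator by optimizing a bias–variance bound is classical (Donoho, 1994).
- Regret trade-offs of product form appear in Lattimore (2015), Marinov and Zimmert (2021) and Zhu and Nowak (2022). Our proof of such a trade-off uses moment matching (Lepski et al., 1999).

## 3 Problem Setting

Let $K,T\ge2$. In round $t$ the agent sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, chooses $a_t$, and receives $r_t\sim\mathrm{Bern}(\mu(u_{t,a_t}))$. Here $u_{t,a}=x_{t,a}^\top\theta^*$ and $\mu(z)=(1+e^{-z})^{-1}$. Unless Assumption 3 is invoked, contexts are *adaptive*: they may depend on $\theta^*$ and on all earlier rounds.

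**Assumption 1.** Every feature has Euclidean norm at most $1$. The parameter belongs to $\Theta=\{\theta:\|\theta\|_2\le B\}$ for a known $B\ge1$.

Among our upper bounds, only the one for SupThinLog uses the next two assumptions.

**Assumption 2.** A known $\kappa\ge4$ satisfies $\dot\mu(x_{t,a}^\top\theta)\ge1/\kappa$ for all $t$, $a$ and $\theta\in\Theta$.

**Assumption 3.** The contexts are *oblivious*, meaning that they are fixed before the interaction.

For a *comparator* $c\in[K]^T$ and $\nu>0$, define
$$
R_T(c)=\sum_{t=1}^T\big[\mu(u_{t,c_t})-\mu(u_{t,a_t})\big],\qquad
\tilde d_\nu(c)=\log\det\Big(\mathbf I+\frac1\nu\sum_{t=1}^Tx_{t,c_t}x_{t,c_t}^\top\Big).
$$
The usual regret is $R_T=R_T(a^*)$, where $a^*$ is a sequence of optimal arms. The complexity measure of Bae and Lee (2026) is $\tilde d_\kappa(a_1,\dots,a_T)$.

Throughout, $\delta\in(0,1)$ and $L=\log(6BKT^3/\delta)$, so $L\ge4$.

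**Remark 4 (Approximate structure).** For any subspace $U$ of dimension $s$, Fischer's inequality gives
$$\tilde d_\nu(c)\le s\log(1+T/\nu)+\nu^{-1}\sum_t\operatorname{dist}(x_{t,c_t},U)^2 .$$
Also, $R_T$ equals $R_T(c)$ plus the total suboptimality of $c$. Our bounds therefore apply whenever each round offers some nearly optimal arm close to $U$.

## 4 Challenges in Removing the Suboptimal Arms from the Bound

We first check that a sharper analysis of SupSplitLog cannot give the bound we want.

**Proposition 5.** Let $K=2$, $B=1$ and $T=nd$ with $n\ge d\ge4$. There is an oblivious instance whose optimal arm is always the zero vector, and on which SupSplitLog has $R_T\ge\sqrt{dT}/5$ with probability at least $1-\delta$.

*Proof.* Offer $0$ and a standard basis vector, cycling through the basis. Put $\epsilon=n^{-1/2}$ and $\theta^*=-\epsilon(1,\dots,1)$.

The width multiplier of SupSplitLog is at least $2\sqrt\kappa$. At every level, the nonzero arm therefore has width
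$$w\ge 2\sqrt{\kappa/(\kappa+n)}>\epsilon\ge2/\sqrt T.$$
Suppose that the algorithm passes level $j$, so that $w\le2^{-j}$. On the event of the uniform concentration theorem of Bae and Lee (2026), each estimate is within its width of the true logit. The estimate of the nonzero arm is then at least $-\epsilon-w>-2\cdot2^{-j}$. The estimate of the zero arm is $0$, so the nonzero arm is not eliminated.

Since $w>2/\sqrt T$, the round ends with an exploration step, which selects the wider, nonzero arm. Hence $R_T=T(1/2-\mu(-\epsilon))\ge T\epsilon/5$. ∎

The first obstacle is thus the rule that every uncertain arm is explored. To have regret $\tilde O(\sqrt T)$ on this instance, an algorithm must often pass over arms that could still be optimal.

The second obstacle is estimation. Even rare exploration fills the buckets with suboptimal arms from all directions. The confidence radius of the pilot estimator and the remainder of the one-step correction both grow with the dimension of the whole bucket. We would like to fit only on the past optimal arms, but we cannot identify them.

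## 5 Main Idea and Algorithm Design

Both algorithms rely on pessimism. If we play the arm with the largest lower confidence bound, our loss against $c_t$ is at most the confidence width of $c_t$. The widths of the other arms do not enter.

### 5.1 Arbitrary Contexts

Let $\mathcal Z=T^{-2}\mathbb Z\cap[-B,B]$. A *script* of length $m\ge0$ is a list $e=((t_k,b_k,z_k))_{k\le m}$ with $1\le t_1<\dots<t_m\le T$, $b_k\in[K]$ and $z_k\in\mathcal Z$. It names a dictionary of arms and guesses the coordinates of $\theta^*$ in their span.

Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of the vectors $x_{t_k,b_k}$, with $v_k=0$ for a dependent vector. Put
$$U_t=\operatorname{span}\{v_k:t_k<t\},\qquad \vartheta_t=\sum_{k:\,t_k<t}z_kv_k .$$
The script recommends $e_t=b_k$ if $t=t_k$. In all other rounds it recommends
$$e_t=\arg\max_a\big\{x_{t,a}^\top\vartheta_t-B\operatorname{dist}(x_{t,a},U_t)\big\},\tag{1}$$
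with ties broken by index. This recommendation depends only on the contexts up to round $t$.

**Algorithm 1 (DictExp4).** The input is $\eta\in(0,1]$. Give each script of length $m$ the initial weight $\pi(e)\propto(6BKT^3)^{-m}$, normalized to sum to one. In round $t$:

1. Let $p_{t,a}$ be the fraction of the total weight held by scripts with $e_t=a$.
2. Play $a_t\sim p_t$ and observe $r_t$.
3. If $r_t=0$, multiply the weight of each script with $e_t=a_t$ by $p_{t,a_t}/(p_{t,a_t}+\eta)$.

**Theorem 6.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T(c)\le3\eta KT+\frac{2L\,(1+2\tilde d_\nu(c))}{\eta}+B\sqrt{\nu T\tilde d_\nu(c)}+1$$
simultaneously for all $c\in[K]^T$ and $\nu>0$. In particular, let $D\ge1$ and $\eta=\min\{1,\sqrt{DL/(KT)}\}$. Then, on the same event, every $c$ with $\tilde d_{1/B^2}(c)\le D$ satisfies
$$R_T(c)\le10\sqrt{KDTL}+1 .$$

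If the optimal arms span at most $s\ge1$ dimensions, we may take $D=s\log(1+B^2T)$. The resulting bound depends on $B$ only logarithmically.

### 5.2 Polynomial Time

SupThinLog takes a budget $D\ge1$. It has $J=\lceil\log_2(BT)\rceil$ levels. Level $j$ has accuracy $\epsilon_j=B2^{-j}$ and a bucket $\Psi^{(j)}$ of past rounds. We write $x_i=x_{i,a_i}$ and $u_i=u_{i,a_i}$.

Level $j$ is a *pilot level* if $\epsilon_j^2>1/(512D)$, and a *correction level* otherwise. Level $1$ is always a pilot level.

To evaluate an arm $x$ at level $j$, we minimize a convex function $F$ of weights on $\Psi^{(j)}$. We use a deterministic solver that returns a point within $1/2$ of the minimum. The arm is *certified* if the returned point has $F\le1$. Thus an uncertified arm has $F>1/2$ everywhere. The function $F$ never involves rewards.

**Pilot levels.** For $\omega\in[0,1]^{\Psi^{(j)}}$, define
$$V_\omega=\kappa\mathbf I+\sum_i\omega_ix_ix_i^\top,\qquad\Gamma(\omega)=\sum_i\omega_i^2\|x_i\|^2_{V_\omega^{-1}} .$$
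For a parameter $G\ge1$ and $\beta=2B\kappa\sqrt{GL}$, let
$$F(\omega)=\max\Big\{\frac{\Gamma(\omega)}{2G},\ \frac{\beta^2}{\epsilon_j^2}\|x\|^2_{V_\omega^{-1}}\Big\}.\tag{2}$$
For a certified arm, let $\mathcal L_\omega$ be the logistic loss on the bucket with the returned weights $\omega$. Compute an approximate minimizer $\bar\theta\in\Theta$, in the sense that $\langle\nabla\mathcal L_\omega(\bar\theta),\bar\theta-\theta\rangle\le1$ for all $\theta\in\Theta$. The estimate of the logit is $x^\top\bar\theta$.

**Correction levels.** Each $i\in\Psi^{(j)}$ stores the estimate $\bar u_i$ that level $j-1$ gave to the played arm in round $i$. A scalar Newton step gives the response
$$y_i=\bar u_i+\frac{r_i-\mu(\bar u_i)}{\dot\mu(\bar u_i)} .$$
For $w\in\mathbb R^{\Psi^{(j)}}$, let
$$F(w)=\frac1{\epsilon_j}\Big[\underbrace{\sqrt{6\kappa L}\,\|w\|_2+2\kappa L\|w\|_\infty}_{\text{noise}}+\underbrace{B\Big\|x-\sum_iw_ix_i\Big\|_2}_{\text{bias}}+\underbrace{4\epsilon_j^2\|w\|_1}_{\text{remainder}}\Big].\tag{3}$$
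For a certified arm, the estimate is $\sum_iw_iy_i$ with the returned $w$.

**Remark 7 (Why the weights help).** If $\omega$ is the indicator of a subset, then $\Gamma(\omega)$ is the effective dimension of that subset. Moreover, $\Gamma$ is convex: the map $(z,V)\mapsto z^\top V^{-1}z$ is jointly convex, and $(\omega_ix_i,V_\omega)$ is affine in $\omega$. So (2) competes with every low-dimensional subset of the bucket without searching over subsets.

The $\ell_1$ penalty in (3) does the same for the remainder. Least-squares weights can amplify a uniform error by $\sqrt d$ (Lattimore et al., 2020). Here the amplification is governed by the best subset.

Both programs have at most $T$ variables, and (3) has a minimizer with $\|w\|_2\le B$. The ellipsoid method therefore solves them in polynomial time.

**Algorithm 2 (SupThinLog).** Start with empty buckets. In round $t$, set $A^{(1)}=[K]$ and $\underline u^{(0)}=-B$, and make arm $1$ the incumbent. For $j=1,\dots,J$:

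1. Let $C^{(j)}$ be the set of certified arms in $A^{(j)}$.
2. If $C^{(j)}\ne A^{(j)}$, then with probability $q_j$ play a uniformly random arm of $A^{(j)}\setminus C^{(j)}$, add $t$ to $\Psi^{(j)}$, and end the round.
3. If the round continues, compute the estimates $m^{(j)}_{t,a}$ for $a\in C^{(j)}$ and set
$$\underline u^{(j)}=\max\Big\{\underline u^{(j-1)},\ \max_{a\in C^{(j)}}m^{(j)}_{t,a}-\epsilon_j\Big\}.$$
If $\underline u^{(j)}>\underline u^{(j-1)}$, the maximizing arm becomes the incumbent.
4. Set $A^{(j+1)}=\{a\in C^{(j)}:m^{(j)}_{t,a}+\epsilon_j\ge\underline u^{(j)}\}$, which may be empty.

If no level ends the round, play the incumbent and discard the reward.

The exploration probabilities are
$$q_j=\min\Big\{1,\frac1{\epsilon_j}\sqrt{\frac{KH_j}T}\Big\},\qquad
H_j=\begin{cases}16B^2\kappa^2D^2L&\text{at pilot levels},\\ 512B^2\kappa DL^2&\text{at correction levels}.\end{cases}\tag{4}$$
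The *thinned-pilot* variant uses (4) and $G=D$. The *full-pilot* variant uses $G=d$, sets $q_j=1$ at pilot levels, and uses (4) at correction levels.

**Theorem 8.** Let Assumptions 1–3 hold, and fix a comparator $c$ with $\tilde d_\kappa(c)\le D$. For a universal constant $C$, with probability at least $1-\delta$, Algorithm 2 satisfies
$$
R_T(c)\le\begin{cases}CBL^2\,\kappa D\sqrt{KT}&\text{with the thinned pilot},\\[2pt]
CBL^2\sqrt{\kappa KDT}+CB^2L^2\kappa^2d^2\sqrt D&\text{with the full pilot}.\end{cases}
$$

**Remark 9 (Linear rewards).** Suppose instead that $r_t\in[-1,1]$ has mean $u_{t,a_t}$. Then there is no remainder, and no pilot is needed. Take $y_i=r_i$ and $\kappa=4$, delete the $\ell_1$ term in (3), and treat every level as a correction level. The proof of Theorem 8 then gives $R_T(c)\le CBL^2\sqrt{KDT}$ in polynomial time, with no dependence on $d$.

## 6 Analysis

We prove Theorem 6 first. For Theorem 8, we establish the accuracy of certified estimates and then bound the regret. Two martingale arguments are deferred to Appendix A.

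### 6.1 Short Dictionaries

For vectors $x_1,\dots,x_T$ and $I\subseteq[T]$, write
$$\rho_t(I)=\nu^{-1}\operatorname{dist}\big(x_t,\operatorname{span}\{x_i:i\in I,\ i<t\}\big)^2.$$

**Lemma 10.** Some $I\subseteq[T]$ satisfies
$$|I|+\sum_{t\notin I}\rho_t(I)\le2\log\det\Big(\mathbf I+\nu^{-1}\sum_tx_tx_t^\top\Big).$$

*Proof.* The value $\rho_t$ depends only on $I\cap[t-1]$. We can therefore build a random $I$ in order, including $t$ with probability $\rho_t/(1+\rho_t)$. The probability of a given set $I$ is $\prod_{t\in I}\rho_t(I)\big/\prod_{t\le T}(1+\rho_t(I))$.

Let $M=(x_i^\top x_k/\nu)_{i,k\le T}$. By Gram–Schmidt, $\prod_{t\in I}\rho_t(I)$ is the principal minor $\det M_I$. Hence
$$\mathbb E\prod_{t\le T}(1+\rho_t)=\sum_I\det M_I=\det(\mathbf I+M)=\det\Big(\mathbf I+\nu^{-1}\sum_tx_tx_t^\top\Big).$$
Given $I\cap[t-1]$, the mean of $\mathbf 1\{t\in I\}+\rho_t\mathbf 1\{t\notin I\}$ is $2\rho_t/(1+\rho_t)\le2\log(1+\rho_t)$. Summing over $t$ and applying Jensen's inequality shows that the claimed bound holds in expectation. It therefore holds for some $I$. ∎

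**Lemma 11.** With probability at least $1-\delta$, every script $e$ satisfies
$$\sum_t\big[\mu(u_{t,e_t})-\mu(u_{t,a_t})\big]\le3\eta KT+\frac2\eta\log\frac2{\delta\pi(e)} .$$

*Proof of Theorem 6.* Work on the event of Lemma 11, and fix $c$ and $\nu$. Apply Lemma 10 to the realized vectors $x_{t,c_t}$. Consider the script whose times are the elements of $I$, with $b_k=c_{t_k}$ and $|z_k-v_k^\top\theta^*|\le T^{-2}$.

For this script, $\vartheta_t$ is within $1/T$ of the projection of $\theta^*$ onto $U_t$. The score of arm $a$ in (1) therefore lies between $u_{t,a}-2B\operatorname{dist}(x_{t,a},U_t)-1/T$ and $u_{t,a}+1/T$. For $t\notin I$, comparing the scores of $e_t$ and $c_t$ gives
$$u_{t,c_t}-u_{t,e_t}\le2B\sqrt{\nu\rho_t(I)}+2/T .$$
For $t\in I$ we have $e_t=c_t$. Since $\mu$ is increasing and $\frac14$-Lipschitz, Cauchy–Schwarz and Lemma 10 give
$$\sum_t\big[\mu(u_{t,c_t})-\mu(u_{t,e_t})\big]\le B\sqrt{\nu T\tilde d_\nu(c)}+1 .$$

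There are at most $(3BKT^3)^m$ scripts of length $m$, so the unnormalized prior has mass at most $2$. Thus
$$\log\frac2{\delta\pi(e)}\le(1+|I|)L\le(1+2\tilde d_\nu(c))L.$$
Adding the bound of Lemma 11 proves the first claim.

The second claim follows by substitution when $\eta<1$. When $\eta=1$, it follows from $R_T(c)\le T$. ∎

### 6.2 Accuracy of the Certified Estimates

**Lemma 12.** With probability at least $1-2JKTe^{-L}$, every estimate computed by Algorithm 2 satisfies $|m^{(j)}_{t,a}-u_{t,a}|\le\epsilon_j$.

*Proof.* **Conditional independence.** Take independent uniform variables $Z_t^{(k)}$ on $[0,1]$, for $k\le J+1$. If round $t$ ends at level $k$, realize its reward as $\mathbf 1\{Z_t^{(k)}\le\mu(u_{t,a_t})\}$. Here $k=J+1$ means that the incumbent is played. Let $\mathcal G_j$ be generated by the algorithm's random seeds and all $Z_t^{(k)}$ with $k<j$.

The inputs of level $j$ are the set of rounds that reach it and, for each such round, $A^{(j)}$, $\underline u^{(j-1)}$ and the estimates of level $j-1$. We claim that they are $\mathcal G_j$-measurable. This is clear for $j=1$.

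Suppose that it holds for $j$. Steps 1 and 2 read no rewards. By induction on $t$, the bucket $\Psi^{(j)}$, the arms played in it, the certified sets and the returned weights are all $\mathcal G_j$-measurable. Steps 3 and 4 additionally read only rewards from $\Psi^{(j)}$. This proves the claim for $j+1$.

Given $\mathcal G_j$, the weights at level $j$ are therefore fixed, and the noises $\varepsilon_i=r_i-\mu(u_i)$ for $i\in\Psi^{(j)}$ are independent and centered. Condition on $\mathcal G_j$, and fix a round and a certified arm $x$.

**Pilot levels.** Put $h=\bar\theta-\theta^*$ and $\zeta=\sum_i\omega_i\varepsilon_ix_i$. Assumption 2 and the approximate optimality of $\bar\theta$ give
$$\frac1\kappa\sum_i\omega_i(x_i^\top h)^2\le\sum_i\omega_i\big(\mu(x_i^\top\bar\theta)-\mu(u_i)\big)x_i^\top h\le\zeta^\top h+1 .$$
Since $\|h\|_2\le2B$, we get $\|h\|_{V_\omega}^2\le\kappa\|\zeta\|_{V_\omega^{-1}}\|h\|_{V_\omega}+5\kappa B^2$. Hence
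$$\|h\|_{V_\omega}\le\kappa\|\zeta\|_{V_\omega^{-1}}+B\sqrt{5\kappa}.$$

We have $\mathbb E\|\zeta\|^2_{V_\omega^{-1}}\le\Gamma(\omega)/4$. Changing $r_i$ changes $\|\zeta\|_{V_\omega^{-1}}$ by at most $\omega_i\|x_i\|_{V_\omega^{-1}}$. By McDiarmid's inequality, with probability at least $1-e^{-L}$,
$$\|\zeta\|_{V_\omega^{-1}}\le\tfrac12\sqrt{\Gamma(\omega)}+\sqrt{\Gamma(\omega)L/2}\le\sqrt{2GL}.$$
The last step uses $\Gamma(\omega)\le2G$ and $L\ge4$. As $\kappa\ge4$, it follows that $\|h\|_{V_\omega}\le\beta$. Thus $|x^\top h|\le\beta\|x\|_{V_\omega^{-1}}\le\epsilon_j$.

**Correction levels.** Suppose that all estimates of level $j-1$ are accurate, which is an event in $\mathcal G_j$. Then $|\bar u_i-u_i|\le2\epsilon_j\le1/2$. Since $|\ddot\mu|\le\dot\mu$, the slope $\dot\mu$ varies by a factor of at most $e^{1/2}$ between these two points. Taylor's theorem gives
$$y_i=u_i+\xi_i+\frac{\varepsilon_i}{\dot\mu(\bar u_i)},\qquad|\xi_i|\le\tfrac12e^{1/2}(\bar u_i-u_i)^2\le4\epsilon_j^2 .$$
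The last summand of $y_i$ is bounded by $2\kappa$ and has variance at most $3\kappa$. Now
$$\sum_iw_iy_i-x^\top\theta^*=\sum_i\frac{w_i\varepsilon_i}{\dot\mu(\bar u_i)}+\Big(\sum_iw_ix_i-x\Big)^\top\theta^*+\sum_iw_i\xi_i .$$
By Bernstein's inequality, with probability at least $1-2e^{-L}$, the first term is bounded in absolute value by the noise term of (3). The other two are bounded by the bias and remainder terms. The error is therefore at most $\epsilon_jF(w)\le\epsilon_j$.

A union bound over rounds, arms and the lowest inaccurate level completes the proof. ∎

### 6.3 Regret Analysis

Say that $c_t$ is *dropped* at level $j$ if round $t$ reaches that level, $c_t\in A^{(j)}\setminus C^{(j)}$, and the level does not explore. Let $N_j$ be the number of such rounds. Let $n_j$ be the number of rounds in $\Psi^{(j)}$ with $a_t=c_t$. All counts are taken at time $T$.

**Lemma 13.** On the event of Lemma 12,
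$$R_T(c)\le1+\sum_{j=1}^J\epsilon_j\big(2|\Psi^{(j)}|+N_j\big).$$

*Proof.* Fix $t$, and put $\epsilon_0=B$. Every $a\in A^{(j)}$ satisfies
$$|u_{t,a}-\underline u^{(j-1)}|\le2\epsilon_{j-1}.\tag{5}$$
For $j=1$ this holds because $|u_{t,a}|\le B$. For $j>1$, steps 3 and 4 give $|m^{(j-1)}_{t,a}-\underline u^{(j-1)}|\le\epsilon_{j-1}$, and Lemma 12 applies.

Let the round end at level $k\le J+1$. If $k\le J$, then $u_{t,a_t}\ge\underline u^{(k-1)}-2\epsilon_{k-1}$ by (5). If $k=J+1$, the incumbent satisfies $u_{t,a_t}\ge\underline u^{(J)}$.

Since $\underline u^{(j)}$ is nondecreasing in $j$, there are three cases for the comparator.

- If $c_t\in A^{(k)}$, then $u_{t,c_t}\le\underline u^{(k-1)}+2\epsilon_{k-1}$.
- If $c_t$ was certified and then eliminated at some $j<k$, then $u_{t,c_t}\le\underline u^{(k-1)}$.
- If $c_t$ was dropped at some $j<k$, then $u_{t,c_t}\le\underline u^{(k-1)}+2\epsilon_{j-1}$.

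In every case,
$$u_{t,c_t}-u_{t,a_t}\le2\epsilon_J+\sum_j\epsilon_j\Big(8\cdot\mathbf 1\{t\in\Psi^{(j)}\}+4\cdot\mathbf 1\{c_t\text{ dropped at }j\}\Big).$$
Sum over $t$, using that $\mu$ is increasing and $\frac14$-Lipschitz and that $\epsilon_J\le1/T$. ∎

The next lemma is where the dimension of the comparator enters.

**Lemma 14.** We have $\epsilon_j^2n_j\le H_j$ at correction levels and at thinned pilot levels. At full pilot levels, $\epsilon_j^2|\Psi^{(j)}|\le16B^2\kappa^2d^2L^2$.

*Proof.* For a set $S$ of rounds, let $V_S=\kappa\mathbf I+\sum_{i\in S}x_ix_i^\top$. We use two facts. First,
$$\Gamma(\mathbf 1_S)=\operatorname{tr}(\mathbf I-\kappa V_S^{-1})\le\min\{d,\log\det(V_S/\kappa)\}.\tag{6}$$
Second, suppose that $0<z\le1$ and every $t\in S$ has $\|x_t\|^2_{V_{S\cap[t-1]}^{-1}}>z$. The matrix determinant lemma then gives
$$|S|z/2\le|S|\log(1+z)\le\log\det(V_S/\kappa).\tag{7}$$

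Let $S=\{t\in\Psi^{(j)}:a_t=c_t\}$, so that $|S|=n_j$ and $\log\det(V_S/\kappa)\le D$. Fix $t\in S$, and put $S'=S\cap[t-1]$ and $\sigma=\|x_t\|_{V_{S'}^{-1}}$. The arm $x_t$ was uncertified, so $F>1/2$ at every choice of weights.

**Thinned pilot levels.** Take $\omega=\mathbf 1_{S'}$. By (6), the first entry of (2) is at most $1/2$. Hence $\sigma^2>\epsilon_j^2/(2\beta^2)$. Now (7) gives $\epsilon_j^2n_j\le4\beta^2D=H_j$.

**Full pilot levels.** Repeat this argument with $S=\Psi^{(j)}$, $G=d$ and $\log\det(V_S/\kappa)\le dL$.

**Correction levels.** Take $w_i=x_i^\top V_{S'}^{-1}x_t$ for $i\in S'$, and $w_i=0$ otherwise. Then $x_t-\sum_iw_ix_i=\kappa V_{S'}^{-1}x_t$, and
$$\|w\|_2\le\sigma,\quad\|w\|_\infty\le\frac\sigma{\sqrt\kappa},\quad\|w\|_1\le\sqrt{n_j}\,\sigma,\quad\Big\|x_t-\sum_iw_ix_i\Big\|_2\le\sqrt\kappa\,\sigma .$$
With $\alpha=4B\sqrt\kappa L$, the inequality $F(w)>1/2$ implies
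$$\epsilon_j/2<\big(\alpha+4\epsilon_j^2\sqrt{n_j}\big)\sigma.$$
By (7),
$$\epsilon_j^2n_j\le8D\big(\alpha+4\epsilon_j^2\sqrt{n_j}\big)^2\le16D\alpha^2+256D\epsilon_j^4n_j .$$
At a correction level, $256D\epsilon_j^2\le1/2$. Hence $\epsilon_j^2n_j\le32D\alpha^2=H_j$. ∎

**Lemma 15.** With probability at least $1-2Je^{-L}$, every level satisfies
$$|\Psi^{(j)}|\le2q_jT+L,\qquad N_j\le\frac{2K}{q_j}(n_j+L).$$
Moreover, $N_j=0$ whenever $q_j=1$.

*Proof of Theorem 8.* Since $J\le BT$, Lemmas 12 and 15 hold together with probability at least $1-\delta$.

Consider a level that uses (4), and put $\gamma=\sqrt{KH_j/T}$. Then $\epsilon_jq_j\le\gamma$, with equality if $q_j<1$. Also $\epsilon_j^2L\le H_j$. Lemmas 14 and 15 give
$$\epsilon_j\big(2|\Psi^{(j)}|+N_j\big)\le4\gamma T+2\epsilon_jL+\frac{4KH_j}\gamma=8\sqrt{KH_jT}+2\epsilon_jL .$$
Insert this into Lemma 13, and use $J\le2L$ and $\sum_j\epsilon_j\le B$. This proves the bound for the thinned pilot. It also bounds the contribution of the correction levels by $CBL^2\sqrt{\kappa KDT}$.

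At full pilot levels, $N_j=0$. By Lemma 14, these levels contribute at most
$$32B^2\kappa^2d^2L^2\sum_{j\text{ pilot}}\epsilon_j^{-1}\le64B^2\kappa^2d^2L^2\sqrt{512D}.$$
This proves the bound for the full pilot. ∎

## 7 Lower Bounds

In this section $B=1$, so $\kappa$ is an absolute constant. The proofs are in Appendix B. The first result is the standard block construction (Auer et al., 2002; Chu et al., 2011), with attention to the span of its optimal arms.

**Theorem 16.** Let $s\ge1$, $d\ge2s$ and $T\ge Ks^2$. For every algorithm, there is an oblivious instance whose optimal arms span at most $s$ dimensions and on which
$$\mathbb ER_T\ge\tfrac1{64}\sqrt{\min\{Ks,d\}\,T}.$$

For $d\ge Ks$ and $T\ge Ks^2$, the minimax regret is therefore $\tilde\Theta(\sqrt{KsT})$, under both oblivious and adaptive contexts. For $2s\le d<Ks$, oblivious contexts and large $T$, the bound of Bae and Lee (2026) is already optimal up to logarithmic factors.

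Our algorithms need a dimension budget. Under adaptive contexts, this cannot be avoided.

**Theorem 17.** Let $s\ge1$, $d\ge Ks$ and $(Ks)^{3/2}\le R\le T$. Suppose that an algorithm has $\mathbb ER_T\le R$ on every adaptive instance in which the zero vector is always offered and optimal. Then there is an adaptive instance whose optimal arms span at most $s$ dimensions and on which
$$\mathbb ER_T\ge\frac{c_0\,KsT}{R\log^5T}-1,$$
where $c_0>0$ is a universal constant.

**Remark 18 (Tightness).** Let $\delta=1/T$, $8\sqrt{KTL}\le R\le T$ and $\eta=R/(6KT)$. Theorem 6 with $\nu=1$ gives $\mathbb ER_T\le R$ when the zero vector is optimal. The same tuning gives $\mathbb ER_T=O(R+KsTL^2/R)$ for every $s\ge1$. This matches Theorem 17, up to logarithmic factors, whenever $(Ks)^{3/2}\le R\le\sqrt{KsT}$.

For example, let $K=2$ and $s\asymp T^{1/3}$. Knowing $s$ allows regret $\tilde O(T^{2/3})$. Insisting on regret $\tilde O(\sqrt T)$ at $s=0$ raises this to $\tilde\Theta(T^{5/6})$.

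## 8 Conclusion and Future Work

The log-determinant in a logistic bandit regret bound can be restricted to the optimal arms, or to any comparator. The cost is a factor $\sqrt K$, which is necessary, and a dimension budget, which is necessary under adaptive contexts.

Two questions remain open. First, for logistic rewards our polynomial-time bounds either lose a factor $\sqrt s$ or contain an additive term in $d$, and both depend on $\kappa$. We do not know whether Theorem 6 can be matched in polynomial time. Second, the proof of Theorem 17 withdraws arms in response to the agent's actions. It does not settle whether adaptation to $s$ is possible under oblivious contexts.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
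- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- M. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX, 2016.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.
- D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
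- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- B. Hao, T. Lattimore and C. Qin. Contextual information-directed sampling. ICML, 2022.
- B. Hao, T. Lattimore and C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. Information and Computation, 2000.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Stochastic linear bandits with hidden low rank structure. arXiv preprint, 2019.
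- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

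## A Deferred Proofs for Section 6

### A.1 Proof of Lemma 11

This is a prior-weighted form of the implicit-exploration argument of Neu (2015). Put $\ell_{t,a}=1-\mu(u_{t,a})$ and
$$X_t(e)=\frac{(1-r_t)\mathbf 1\{e_t=a_t\}}{p_{t,a_t}}.$$
After round $t$, the weight of $e$ is $\pi(e)/\prod_{i\le t}(1+\eta X_i(e))$. Let $W_t$ be the total weight, so $W_0=1$. Let $\mathbb E_t$ condition on the past and on the current contexts.

If $a_t=a$ and $r_t=0$, then $W_t/W_{t-1}=1-\eta p_{t,a}/(p_{t,a}+\eta)$. If $r_t=1$, the ratio is $1$. Using $e^z(1-z)\le1$ and $\eta\le1$,
$$\mathbb E_t\Big[\frac{W_t}{W_{t-1}}e^{\eta\ell_{t,a_t}}\Big]=\sum_ap_{t,a}e^{\eta\ell_{t,a}}\Big(1-\eta\ell_{t,a}+\frac{\eta^2\ell_{t,a}}{p_{t,a}+\eta}\Big)\le1+3K\eta^2 .$$
Also, $\mathbb E_t[1+\eta X_t(e)]=1+\eta\ell_{t,e_t}\le\exp(\eta\ell_{t,e_t})$. Hence both of the nonnegative variables
$$W_T\exp\Big(\eta\sum_t\ell_{t,a_t}-3K\eta^2T\Big),\qquad\sum_e\pi(e)\prod_t(1+\eta X_t(e))\exp(-\eta\ell_{t,e_t})$$
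have mean at most $1$.

With probability at least $1-\delta$, both are at most $2/\delta$. On this event, keep only the contribution of a script $e$ in each variable, and multiply the two inequalities. The products cancel, leaving
$$\pi(e)^2\exp\Big(\eta\sum_t(\ell_{t,a_t}-\ell_{t,e_t})-3K\eta^2T\Big)\le4/\delta^2 .$$
Taking logarithms gives the claim. ∎

### A.2 Proof of Lemma 15

Each round enters $\Psi^{(j)}$ with conditional probability at most $q_j$. Therefore $\mathbb E\exp|\Psi^{(j)}|\le\exp(2q_jT)$. Markov's inequality gives the first bound, except with probability $e^{-L}$.

Let $N_j'\ge N_j$ count the rounds that reach level $j$ with $c_t\in A^{(j)}\setminus C^{(j)}$. In such a round, let $X$ indicate that level $j$ plays $c_t$. Given everything before the draw in step 2, we have $X=1$ with probability at least $q_j/K$. The conditional mean of $e^{-X}$ is then at most $e^{-q_j/(2K)}$. Hence
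$$\mathbb E\exp\big(q_jN_j'/(2K)-n_j\big)\le1.$$
Markov's inequality gives the second bound, except with probability $e^{-L}$. Take a union bound over $j$.

If $q_j=1$, level $j$ explores whenever an active arm is uncertified, so nothing is dropped. ∎

## B Deferred Proofs for Section 7

### B.1 Proof of Theorem 16

Put $k=\min\{K,\lfloor d/s\rfloor\}\ge2$, $n=\lfloor T/s\rfloor$ and $\epsilon=\frac18\sqrt{k/n}$. Then $\epsilon\le1/(8\sqrt s)$.

Use $s$ blocks of $n$ rounds. Each block offers its own $k$ standard basis vectors. All remaining arms, and all arms in leftover rounds, are zero. In each block, one uniformly chosen basis vector has mean $1/2+\epsilon$, and the others have mean $1/2$. Then $\|\theta^*\|_2\le5\epsilon\sqrt s\le1$, and the optimal arms span $s$ dimensions.

Fix a block and the best arms of the other blocks. Let $M_i$ count the pulls of arm $i$ in this block. Write $\mathbb E_i$ when $i$ is best, and $\mathbb E_0$ when all means in the block are $1/2$. The divergence from $\mathrm{Bern}(1/2)$ to $\mathrm{Bern}(1/2+\epsilon)$ is at most $4\epsilon^2$. The chain rule and Pinsker's inequality give
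$$\mathbb E_iM_i\le\mathbb E_0M_i+n\sqrt{2\epsilon^2\,\mathbb E_0M_i}.$$
The average over $i$ is at most $n/k+n\epsilon\sqrt{2n/k}\le3n/4$.

The average regret is thus at least $sn\epsilon/4=\sqrt{(ks)(sn)}/32$. Finally, $ks\ge\min\{Ks,d\}/2$ and $sn\ge T/2$. ∎

### B.2 Proof of Theorem 17

**Lemma 19.** Let $m\ge1$ be an integer, $\epsilon>0$ and $g=\epsilon/(6m^2)$. There are distributions $P_0,P_1$ on $[-\epsilon,\epsilon]$ with the same first $m$ moments, such that $P_0([-\epsilon,-g])=1$ and $P_1(\{g\})\ge1/2$.

*Proof.* Let $z_i=\cos(i\pi/m)$ for $0\le i\le m$, and let $z_*=1+m^{-2}$. Lagrange interpolation gives coefficients $\lambda_i$ with $f(z_*)=\sum_i\lambda_if(z_i)$ for all polynomials $f$ of degree at most $m$. These coefficients sum to $1$, and $\lambda_i$ has sign $(-1)^i$.

The Chebyshev polynomial of degree $m$ equals $(-1)^i$ at $z_i$. Taking it as $f$ gives
$$\sum_i|\lambda_i|=\cosh(m\operatorname{arccosh}z_*)\le\cosh\sqrt2<3.$$
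The measures $\sum_i\lambda_i^+\delta_{z_i}$ and $\delta_{z_*}+\sum_i\lambda_i^-\delta_{z_i}$ therefore have the same moments up to order $m$, and their common mass is below $2$. Normalize them and apply the map $z\mapsto\frac\epsilon3\big(z-1-\frac1{2m^2}\big)$. ∎

*Proof of Theorem 17.* The hypotheses imply $T\ge3$ and $s\le T$. Set
$$k=K-1,\quad m=\lceil5\log T\rceil,\quad\epsilon=\frac{sk}{10^4m^3R},\quad n=\Big\lfloor\frac1{100m\epsilon^2}\Big\rfloor,\quad g=\frac\epsilon{6m^2}.$$
Since $R\ge(Ks)^{3/2}$, we have $\epsilon\le10^{-4}m^{-3}(sk)^{-1/2}$. It follows that $n\ge1/(200m\epsilon^2)$, and hence
$$gskn\ge8R.\tag{8}$$

**Contexts.** Arm $K$ is always zero. There are $s$ phases. In phase $p$, slot $i\in[k]$ shows its own standard basis vector $\mathbf e_{p,i}$ until that vector has been pulled $n$ times. Until then the slot is *live*, and afterwards it shows zero. The phase ends as soon as at most $k/2$ slots are live. After phase $s$, all arms are zero.

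**Priors.** Let $\mathbf e_{p,i}$ have mean reward $(1+h_{p,i})/2$, where $|h_{p,i}|\le\epsilon$. Set the unused coordinates of $\theta^*$ to zero. Then $\|\theta^*\|_2\le3\epsilon\sqrt{sk}\le1$.

Draw independent uniform indices $I_1,\dots,I_s\in[k]$.

- Under $\mathbb P_0$, all $h_{p,i}$ are independent draws from $P_0$, independent of the indices. The zero vector is then always optimal.
- Under $\mathbb P_1$, each $h_{p,I_p}$ is drawn from $P_1$ instead. Every optimal arm is then zero or one of the $s$ vectors $\mathbf e_{p,I_p}$.

**Indistinguishability.** Generate the $n$ rewards of each basis vector in advance, and record them as a table $y\in\{-1,1\}^n$. Given $h$, the density of the table relative to the uniform law is $\Lambda_h(y)=\prod_{v\le n}(1+hy_v)$.

Expand this product in the orthonormal basis of monomials. The two mixture densities agree up to degree $m$, so
$$\Big\|\int\Lambda_h\,d(P_0-P_1)\Big\|_2^2\le4\sum_{l>m}\binom nl\epsilon^{2l}\le4\sum_{l>m}100^{-l}\le e^{-2m}.$$

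Let $\Xi$ consist of the indices, all tables, the algorithm's seed and the pre-generated rewards of zero arms. The laws of $\Xi$ under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $se^{-m}\le T^{-4}$ in total variation. The trajectory is a function of $\Xi$, so
$$\mathbb E_1\sum_tr_t\le\mathbb E_0\sum_tr_t+1\le T/2+1.\tag{9}$$

**A good arm is often available.** Under $\mathbb P_0$, each pull of a nonzero arm costs at least $g/2$. Finishing all phases takes at least $skn/2$ such pulls. By (8), the hypothesis on the algorithm and Markov's inequality, this happens with probability at most $1/2$.

Let $E_t$ be the event that round $t$ lies in some phase $p$ and slot $I_p$ is live. Under $\mathbb P_0$ the indices are independent of the trajectory, and more than half of the slots of an unfinished phase are live. Thus $\mathbb P_0(E_t)\ge1/4$.

Call a table *typical* if $|\sum_vy_v|\le n\epsilon+\sqrt{2nm}$. By Hoeffding's inequality, each table is atypical with probability at most $2e^{-m}$. Under $\mathbb P_1$, the probability that $E_t$ holds and the tables of all $s$ vectors $\mathbf e_{p,I_p}$ are typical is therefore at least
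$$1/4-3se^{-m}\ge1/8.$$

For a typical table and $|h|\le\epsilon$,
$$|\log\Lambda_h(y)|\le\epsilon\Big|\sum_vy_v\Big|+n\epsilon^2\le1/3 .$$
On the event above, Bayes' rule therefore gives, for the current phase $p$,
$$\mathbb P_1(h_{p,I_p}=g\mid\Xi)\ge\tfrac12e^{-2/3}\ge\tfrac14.$$

In every round, the optimal mean is thus at least $(1+g)/2$ with $\mathbb P_1$-probability at least $1/32$. It is never below $1/2$. Together with (9), this gives $\mathbb E_1R_T\ge gT/64-1$.

Some parameter in the support of the prior has at least this expected regret. Substituting $g=s(K-1)/(6\cdot10^4m^5R)$ completes the proof. ∎
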